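\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\thst}{\theta^\star}

\title{Private Price Thresholds Raise the Minimax Regret\\ of Agnostic Contextual Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Wang (2026) proved that contextual pricing with linear valuations has regret $\widetilde O(T^{2/3})$ under arbitrary bounded noise, and motivated atoms in the noise by buyers' price thresholds. In their model every atom moves with the context. We determine how far the result extends to thresholds that stay fixed, such as private budgets. If each buyer has a price cap that may be correlated with her noise, every policy has regret $\Omega(T^{5/7})$, even when it knows the linear parameter and the noise distribution. A polynomial-time algorithm attains $T^{5/7+o(1)}$, provided that the parameter is known or the caps leave a lower tail of valuations untouched. Under the same proviso, independent caps preserve the rate $\widetilde O(T^{2/3})$. If buyers also have price floors, the minimax regret is $\widetilde\Theta(T^{3/4})$.
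\end{abstract}

\section{Introduction}

A learner who receives one bit per decision depends on reusing each bit in many situations. In contextual pricing, this reuse comes from additive noise: all contexts share one demand curve up to translation. \citet{xw26} showed that this is enough for regret $\widetilde O(T^{2/3})$, however irregular the curve is. One reason they give for allowing jumps is that buyers bunch at psychological thresholds.

A buyer who never pays more than \$100, however, does not move that limit when the product improves. Such a threshold is fixed in price, whereas an atom of additive noise travels with the context. We study the model that contains both.

\medskip\noindent
\fbox{\parbox{0.96\textwidth}{\textbf{Pricing with private thresholds.} In round $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item The seller sees $x_t\in\mathbb R^d$, whose \emph{index} is $u_t=\langle x_t,\thst\rangle$.
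\item A buyer arrives with hidden noise $\xi_t$, \emph{floor} $a_t$ and \emph{cap} $b_t$. She is willing to pay $y_t=\max\{a_t,\min\{u_t+\xi_t,\,b_t\}\}$.
\item The seller chooses $p_t\in[0,1]$, sees $o_t=\Ind\{p_t\le y_t\}$ and earns $p_to_t$.
\end{enumerate}}}
\medskip

A cap is a budget or a mental spending limit. A floor is a price below which the buyer accepts regardless of the product's features. With a single context, thresholds only change the valuation distribution, and the minimax regret stays at $T^{2/3}$. Any increase is therefore due to contexts.

\paragraph{Main contribution.}
We find the regret exponent in three regimes. It is $2/3$ for caps independent of the noise, $5/7$ for arbitrary caps, and $3/4$ for caps and floors. The last two lower bounds hold for $d=2$, and for a seller who already knows $\thst$ and the law of $\xi_t$, the two objects that the algorithm of \citet{xw26} learns.

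\paragraph{Scope of agnosticism.}
The joint law of $(\xi_t,a_t,b_t)$ may have arbitrary atoms. Irregularity is free in the additive model, but here it can be costly. With caps and floors and known $\thst$, bounded densities reduce the regret from $T^{3/4}$ to at most $T^{5/7+o(1)}$.

\paragraph{Idea of the construction.}
Exchanging the caps of two buyers can raise demand at one price in one context. Normally the seller could find these buyers by watching where demand stops responding to the index. We conceal each of them in an arithmetic progression of similar buyers, whose effect on demand does not depend on its offset. At accuracy $\eps$ there is room for about $\eps^{-1/2}$ progressions. That many contexts must then be learned separately, in about $\eps^{-3}$ rounds each.

\paragraph{Technical contribution.}
The matching algorithm uses a linear statistic of three demand curves. The statistic is nonnegative for every capped buyer, and it detects the buyers whose caps begin to bind in a given region. Where they are rare, demand is nearly a function of the residual $p-u$ plus a function of the price $p$. A sparse graph of measurements then determines it.

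\begin{table}[h]
\centering
\caption{Regret in fixed dimension. A dagger requires known $\thst$ or Assumption~\ref{a:tail}.}
\label{tab}
\begin{tabular}{llll}
\toprule
Thresholds & Lower bound & Upper bound & Reference\\
\midrule
None & $\Omega(T^{2/3})$ & $\widetilde O(T^{2/3})$ & \citet{xw26}\\
Independent caps & $\Omega(T^{2/3})$ & $\widetilde O(T^{2/3})^\dagger$ & Theorem~\ref{t:up}\\
Arbitrary caps & $\Omega(T^{5/7})$ & $T^{5/7+o(1)\,\dagger}$ & Theorems~\ref{t:low} and~\ref{t:up}\\
Caps and floors & $\Omega(T^{3/4})$ & $\widetilde O(T^{3/4})$ & Theorems~\ref{t:low} and~\ref{t:up}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects the rates. Its $\Omega(T^{2/3})$ entries are inherited from \citet{kl03}. Sections~\ref{s:rel} and~\ref{s:setup} cover earlier work and the model. Sections~\ref{s:hard} and~\ref{s:alg} give the hard instances and the algorithm, and Section~\ref{s:main} states the results. Complete proofs are in Appendix~\ref{s:proofs}.

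\section{Related Work}\label{s:rel}

\paragraph{Pricing with additive noise.}
\citet{xw22} obtained $\widetilde O(T^{3/4})$ for arbitrary noise by running EXP4 over marked-down policies. Our $T^{3/4}$ upper bound is their argument. For Lipschitz noise, \citet{tullii} and \citet{gong24} reach $\widetilde O(T^{2/3})$, and \citet{gong26} obtain the optimal horizon exponent under higher smoothness. The closest work is \citet{xw26}, from whom we take the use of markdowns and leftward redirection to control jumps. These results all assume that demand depends on the residual alone.

\paragraph{Budgets and heterogeneous buyers.}
Private budgets are classical in mechanism design \citep{che,feng}, where the distribution is known. \citet{lyk} study contextual pricing with finitely many linear buyer types, and their regret grows with the number of types. We know of no earlier minimax rate for contextual pricing with private caps.

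\paragraph{Bivariate distribution functions.}
With caps, demand is the joint survival function of $(\xi,b)$ evaluated at $(p-u,p)$. \citet{clm1} learn multivariate distribution functions from one-bit queries, and \citet{clm2} obtain regret below $T^{3/4}$ for bivariate objectives. Their learner chooses both coordinates and, in the regret problem, competes with one point. Our seller is confined to a diagonal chosen by the context and competes with the best point on every diagonal.

\paragraph{Lower bounds and tools.}
Hiding a good price in a flat revenue curve is due to \citet{kl03}. Perturbations on four corners of a rectangle, of which our cap exchange is an example, appear in bilateral trade \citep{cb23}. We also use the greedy spanner of \citet{alt} and the quantile iteration of \citet{rm}.

\section{Problem Setup}\label{s:setup}

For real $u$ and $p$, define the demand, the optimal revenue and the gap by
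\begin{gather*}
D(u,p)=\Pp\big(\max\{a,\min\{u+\xi,b\}\}\ge p\big),\\
V(u)=\max_{p\in[0,1]}pD(u,p),\qquad g(u,p)=V(u)-p^+D(u,p).
\end{gather*}
The regret is $R_T=\E\sum_{t\le T}g(u_t,p_t)$. A negative price is posted as $0$, which gives the same feedback. \emph{Caps only} means $a\equiv0$. The additive model is the case $a\equiv0$, $b\equiv1$.

\subsection{Assumptions}
All constants below are known to the seller.

\begin{assumption}[Boundedness and exogeneity]\label{a:bdd}
The triples $(\xi_t,a_t,b_t)$ are i.i.d.\ and independent of the contexts, and $\|\thst\|_2\le B_\theta$. For some $\kappa>0$, almost surely $u_t+\xi_t\in[\kappa,1]$, $b_t\in[\kappa,1]$ and $0\le a_t\le b_t$.
\end{assumption}

\begin{assumption}[Stochastic contexts]\label{a:iid}
The contexts are i.i.d., have first coordinate $1$, and satisfy $\|x_t\|_2\le B_x$ and $\E[x_tx_t^\top]\succeq\lambda_0I$ with $\lambda_0>0$.
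\end{assumption}

\begin{assumption}[Uncapped lower tail]\label{a:tail}
Let $F^{-1}$ be the quantile function of $\xi_t$. For some $q_0\in(0,1)$, almost surely $b_t\ge u_t+F^{-1}(q_0)$.
\end{assumption}

\paragraph{Scope of the assumptions.}
Assumption~\ref{a:tail} is used only to estimate $\thst$. It is automatic in the additive model, and our hard instances with caps satisfy it.

\subsection{Notation}
Constants $C$ and those in $O(\cdot)$ may depend on $d$ and on the constants above. The notation $\widetilde O$ also hides powers of $\log T$. The symbol $\Gamma$ denotes a factor $e^{O(\sqrt{\log T})}$ that may change from line to line.

Willingness to pay is $1$-Lipschitz in $u$. This gives the first inequality below. It follows that $V$ is $1$-Lipschitz, which gives the second:
\begin{equation}\label{e:mark}
p'\le p-|u-u'|\quad\Longrightarrow\quad D(u',p')\ge D(u,p),\quad g(u',p')\le g(u,p)+2(p-p').
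\end{equation}

\section{Hard Instances}\label{s:hard}

We use integer units and divide all monetary quantities by $16K$ at the end. Here $K\ge32$ is a multiple of $8$. The index is uniform on a set $U\subset\{1,\dots,K/4\}$. Let $W$ be the set of even integers in $(6K,7K]$. A vector $J\in W^U$ gives each index $u$ a \emph{needle} $J_u$, which will be its optimal price.

For each $J$ in a family $\mathcal J$ we build a \emph{core}, which is a list of $6\sigma K$ buyers with $\sigma\in\{1,2\}$. A buyer has floor $0$ and cap $7K$ unless we say otherwise.

\paragraph{Core with caps only ($\sigma=1$).}
Let $K=m^2$ with $4\mid m$, and let $U=\{m,2m,\dots,K/4\}$. The family $\mathcal J$ consists of the vectors whose entries are distinct modulo $m$. Take one buyer for each integer $\xi\in(K,7K]$. To make a residue class modulo $m$ into a \emph{comb stopping at $v$} is to give each buyer in it the cap $\max\{\xi+v,3K\}$. For each $u\in U$, with $j=J_u$, do the following.
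\begin{enumerate}[itemsep=0pt]
\item Make the class of $j-1$ a comb stopping at $u-m$, and the class of $j$ a comb stopping at $u+m$.
\item The buyers $\xi=j-1-u+m$ and $\xi=j-u-m$ now have caps $j-1$ and $j$. Exchange these caps.
\end{enumerate}

\paragraph{Core with caps and floors ($\sigma=2$).}
Let $U=\{2,4,\dots,K/4\}$. The family $\mathcal J$ consists of the vectors for which the numbers $J_u$ are distinct and the numbers $J_u-u$ are distinct. For each integer $s\in(K,7K]$, take a \emph{moving} buyer with $\xi=s$ and a \emph{static} buyer with $a=b=s$. For each $u\in U$, with $j=J_u$, do the following.
\begin{enumerate}[itemsep=0pt]
\item Pair moving buyer $j-u$ with static buyer $j-1$, and moving buyer $j-u-1$ with static buyer $j$. Replace each pair $(\xi,s)$ by two buyers with noise $\xi$, one with cap $s$ and the other with floor $s$.
\item Exchange the two new caps $j-1$ and $j$.
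\end{enumerate}
The noise of a remaining static buyer has no effect. Choose these noises so that each integer in $(K,7K]$ occurs twice in the core.

\paragraph{The population.}
With probability $1/2$ the buyer has $\xi=b=7K$ and $a=0$. Otherwise she is uniform on the core, and her floor and cap are replaced by their minima with an independent $b_0\in\{6K,\dots,7K\}$. Its law is given by $\Pp(b_0\ge p)=6K/p$ on that range. Write $D_J$ for the resulting demand.

\section{Algorithm}\label{s:alg}

This section treats caps only. Set
\[
L=\lceil\sqrt{\log T}\rceil,\qquad\Lambda=\lceil T^{1/(7L)}\rceil,\qquad\Delta=\Lambda^{-2L},\qquad\eta=\Delta/\Lambda^7 .
\]
Then $T^{2/7}\le1/\Delta\le4^LT^{2/7}$. Fixed powers of $\Lambda$ and factors $C^L$ are absorbed by $\Gamma$. We assume throughout that $T$ is large, so that $\Lambda\ge\log^2T$.

\paragraph{Labels.}
Stage~1 (Lemma~\ref{l:est}) estimates $\thst$ apart from its intercept, which we move into $\xi$. It is skipped if $\thst$ is known. Rounding the estimated index gives each context a \emph{label} $v\in\eta\Z$ with $|v-u|\le\eta$. There are $O(1/\eta)$ labels.

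\paragraph{Epochs and levels.}
Stage~2 runs in epochs. An epoch consists of $1+(2L-1)L$ blocks of $n$ rounds, where $n=1,2,4,\dots$ in successive epochs. The first block records the number $c_v$ of arrivals of each label. Labels with $c_v=0$ are \emph{retired} for this epoch. Every label starts the epoch with the price set $P_v=\Delta\Z\cap[0,1]$. The epoch then runs levels $s=0,\dots,2L-2$, each of $L$ blocks, with
\[
\eps=\Lambda^{-s},\qquad N=\Lambda^{14}/\eps^2,\qquad\delta=\eps/(10\Lambda).
\]

\paragraph{Jobs.}
A \emph{job} $(v,I)$ posts independent uniform prices from the interval $I$ to $N$ arrivals with label $v$. For a subinterval $I'$, it estimates $\int_{I'}D(v,p)\,dp$ by $\frac{|I|}N\sum_t o_t\Ind\{p_t\in I'\}$.

Jobs are offered before a block begins, and label $v$ accepts up to $\lfloor c_v/(8N)\rfloor$ of them per block. If it is offered one more, it refuses and retires. A retired label completes the jobs it has accepted, and its set $P_v$ is frozen. Any round not used by a job gets the \emph{default price} $\max P_v-\eta$, computed from the final sets of the preceding epoch. In the first epoch the default price is $0$.

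\paragraph{Boxes and the three-curve statistic.}
Let $r_i=\sqrt\Delta\,\Lambda^{-i}$. The \emph{boxes} of depth $i$ are the half-open cells of the grid in the $(v,p)$-plane with width $r_i/\Lambda$ and height $r_i$. Each box has $\Lambda$ columns and $\Lambda$ rows of children. Let $Q^+$ be the closure of a box $Q$, extended downward by $2\Delta$. For $v_1<v_2<v_3$, put $\alpha=v_2-v_1$, $\gamma=v_3-v_2$, $\ell=\alpha+\gamma$ and
\begin{equation}\label{e:phi}
\Phi_z(f)=\int_z^{z+\ell}f(v_2,p)\,dp-\int_z^{z+\gamma}f(v_1,p)\,dp-\int_{z+\gamma}^{z+\ell}f(v_3,p)\,dp .
\end{equation}

\paragraph{One level.}
The \emph{candidates} are the pairs $(v,p)$ with $p\in P_v$ and $v$ unretired at the start of the level. Begin by opening every depth-$0$ box that contains a candidate.
\begin{enumerate}
\item \textbf{Test.} Use one block for each $i=0,\dots,L-2$, and write $\omega=r_i/\Lambda^2\ge\Delta$. Treat each open box of depth $i$ as follows.
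\begin{enumerate}[itemsep=0pt]
\item Let $p^\circ$ be its highest candidate price. In each column, offer a job with interval $[p^\circ-2r_i,\,p^\circ-2\Lambda\omega]$ to the unretired labels in turn. Stop when one accepts, and say that it \emph{staffs} the column.
\item Discard the children that contain no candidate or lie in an unstaffed column.
\item A remaining child $Q$ with bottom edge $p_0$ is \emph{testable} if $p_0\le p^\circ-4\Lambda\omega$ and at least four staffed columns lie on each side of it. In that case let $v_1,v_2,v_3$ be the labels staffing the leftmost staffed column, the column of $Q$ and the rightmost staffed column. Use their jobs to estimate
\[
M(Q)=\frac1\omega\sum_{k=-4}^{\Lambda}\Phi_{p_0+k\omega}(D).
\]
\item Declare $Q$ \emph{light} if it is testable and the estimate is at most $2\eps/\Lambda^2$. Open all other remaining children.
\end{enumerate}
\item \textbf{Measure.} Use one block to estimate $\bar D(v,p)=\Delta^{-1}\int_\Delta^{2\Delta}D(v,p-h)\,dh$ for the candidates of unretired labels. The job of such a candidate is $(v,[p-2\Delta,p-\Delta])$.
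\begin{enumerate}[itemsep=0pt]
\item In open boxes of depth $L-1$, offer every candidate's job.
\item In each light box, view $(v,p)$ as an edge of a bipartite graph, joining the residual $p-v$ to the price $p$. Scan the edges. Skip an edge if the accepted edges of this box already join its ends by a path of length at most $\rho=2\lceil\log_2T\rceil$. Otherwise offer its job.
\item Let $\hat D$ be the observed purchase frequency for an accepted job. For a skipped edge, let it be the alternating sum of the frequencies along its path.
\end{enumerate}
\item \textbf{Eliminate and mark down.} For each unretired $v$, keep the prices $p\in P_v$ whose score $p^+\hat D(v,p)$ is within $2\delta$ of the best score. Lower each kept price by $2\Delta$.
\end{enumerate}

\section{Regret Analysis}\label{s:main}

\begin{theorem}[Lower bounds]\label{t:low}
There is an absolute constant $c>0$ with the following property. For all large $T$ and every randomized policy, there are instances with $d=2$, satisfying Assumptions~\ref{a:bdd} and~\ref{a:iid} with absolute constants, of both of these kinds:
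\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item an instance with caps only, satisfying Assumption~\ref{a:tail} with $q_0=1/12$, on which $R_T\ge cT^{5/7}$;
\item an instance with caps and floors on which $R_T\ge cT^{3/4}$.
\end{enumerate}
This remains true if the policy is given $\thst$, the law of $\xi_t$ and the law of $x_t$.
\end{theorem}

\begin{theorem}[Upper bounds]\label{t:up}
Under Assumptions~\ref{a:bdd} and~\ref{a:iid}, the following regret bounds are attainable.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $T^{5/7}e^{O(\sqrt{\log T})}$ with caps only, if $\thst$ is known or Assumption~\ref{a:tail} holds.
\item $\widetilde O(T^{2/3})$ in the setting of (i), if $b_t$ is independent of $\xi_t$.
\item $\widetilde O(T^{3/4})$ with caps and floors.
\item $T^{5/7}e^{O(\sqrt{\log T})}$ with caps and floors, if $\thst$ is known and the pairs $(\xi,a)$ and $(\xi,b)$ have densities bounded by a constant.
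\end{enumerate}
The policies for (i), (ii) and (iv) run in polynomial time.
\end{theorem}

\paragraph{Proof architecture.}
Lemma~\ref{l:hide} reduces each hard family to $|U|$ separate bandit problems. For the upper bound, Lemmas~\ref{l:flat} and~\ref{l:kink} describe demand near good prices. Lemmas~\ref{l:job}--\ref{l:elim} then show that a level improves accuracy by a factor $\Lambda$ using at most $\Gamma\Delta^{-3/2}$ jobs. The total regret is $\Gamma(T\Delta+\Delta^{-5/2})$.

\paragraph{Key lemmas.}
The first lemma says that a needle leaves no trace at any other price or index.

\begin{lemma}[Hidden needles]\label{l:hide}
For each construction in Section~\ref{s:hard} there is a function $D_0$ such that, for all $J\in\mathcal J$, $u\in U$ and integers $p\ge1$,
\[
D_J(u,p)=D_0(u,p)+\frac{\Ind\{p=J_u\}}{2\sigma p}.
\]
Every $p\in W$ maximizes $pD_0(u,p)$ and has $D_0(u,p)\in[1/2,2/3]$. The family $\mathcal J$ is nonempty, and each entry of a member has at least $K/4$ admissible values given the other entries.
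\end{lemma}

\begin{lemma}[Index estimation]\label{l:est}
Assume caps only and Assumptions~\ref{a:bdd}--\ref{a:tail}, and let $1/T\le\eta\le1$. With probability at least $1-T^{-2}$, a procedure using $O(\eta^{-2}\log^2T)$ rounds estimates coordinates $2,\dots,d$ of $\thst$ within Euclidean distance $\eta/(2B_x)$.
\end{lemma}

Demand may jump just above a good price, but it varies little just below one.

\begin{lemma}[Flatness below a good price]\label{l:flat}
Suppose that $V(u)\ge\kappa/2$, $g(u,p)\le r$ and $p-r\le p'\le p-|u-u'|$. Then $g(u',p')\le3r$ and $0\le D(u',p')-D(u,p)\le12r/\kappa$.
\end{lemma}

With caps only, a buyer's purchase indicator is $f_{\xi,b}(u,p)=\Ind\{p-u\le\xi\}\Ind\{p\le b\}$. Her \emph{kink} is the point $(b-\xi,b)$ of the $(u,p)$-plane at which her cap begins to bind. Let $\mu$ be the law of the kink.

\begin{lemma}[Kinks]\label{l:kink}
Assume caps only.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
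\item On a closed axis-parallel rectangle $R$ we can write $D(u,p)=A(p-u)+G(p)+E(u,p)$, with $0\le E\le\mu(R)$.
\item We have $0\le\Phi_z(f_{\xi,b})\le\ell$, and the value is $0$ unless the kink lies in $[v_1,v_3]\times[z,z+\ell]$. Moreover,
\[
\Phi_z(f_{\xi,b})\ge\min\{\alpha,\gamma,b-z,z+\ell-b\}-|b-\xi-v_2| .
\]
\end{enumerate}
\end{lemma}

Call a level \emph{valid} if every candidate has $g(v,p)\le\eps$. The last three lemmas hold on an event $\mathcal E$ of probability $1-O(T^{-2})$, defined in Appendix~\ref{s:good}.

\begin{lemma}[Jobs]\label{l:job}
In a valid level, each round of a job $(v,I)$ has regret $O(|I|+\eps)$. Each integral estimated from it has error at most $|I|\eps/\Lambda^6$.
\end{lemma}

\begin{lemma}[Size of the partition]\label{l:part}
In a valid level, every light box has $\mu(Q^+)\le3\eps/\Lambda^2$. The number $k_i$ of open boxes of depth $i$ satisfies $k_ir_i\le\Gamma\Delta^{-1/2}$. At most $\Gamma\Delta^{-3/2}$ jobs are accepted.
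\end{lemma}

\begin{lemma}[Elimination]\label{l:elim}
Every level is valid. A label that never retires ends the epoch with $g(v,p)\le\Lambda\Delta$ for all $p\in P_v$.
\end{lemma}

\section{Discussion and Conclusion}

\paragraph{Limitations and extensions.}
For caps only, with unknown $\thst$ and without Assumption~\ref{a:tail}, our results place the exponent in $[5/7,3/4]$ but do not determine it. The algorithm of Section~\ref{s:alg} needs i.i.d.\ contexts. We do not claim that Theorem~\ref{t:up}(iv) is tight.

\paragraph{Computation.}
The factor $e^{O(\sqrt{\log T})}$ is large, so the algorithm establishes the exponent and is not meant for practical horizons. The policy for Theorem~\ref{t:up}(iii) enumerates exponentially many experts.

\paragraph{Conclusion.}
The $T^{2/3}$ rate of \citet{xw26} extends to independent budgets and fails for correlated ones, where the exponent is $5/7$. With thresholds on both sides, the older $T^{3/4}$ rate is optimal.

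\begin{thebibliography}{99}
\bibitem[Alth\"ofer et al.(1993)]{alt} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete Comput. Geom.}, 9, 1993.
\bibitem[Auer et al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem[Castiglioni et al.(2026a)]{clm1} M.~Castiglioni, A.~Lunghi and A.~Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.
\bibitem[Castiglioni et al.(2026b)]{clm2} M.~Castiglioni, A.~Lunghi and A.~Marchesi. Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258.
\bibitem[Cesa-Bianchi et al.(2023)]{cb23} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco and S.~Leonardi. Repeated bilateral trade against a smoothed adversary. \emph{COLT}, 2023.
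\bibitem[Che and Gale(2000)]{che} Y.-K.~Che and I.~Gale. The optimal mechanism for selling to a budget-constrained buyer. \emph{J. Econ. Theory}, 92, 2000.
\bibitem[Feng et al.(2019)]{feng} Y.~Feng, J.~Hartline and Y.~Li. Optimal auctions vs.\ anonymous pricing: beyond linear utility. arXiv:1905.04257.
\bibitem[Gong et al.(2024)]{gong24} X.~Gong, W.~You and J.~Zhang. Minimax optimality in contextual dynamic pricing with general valuation models. arXiv:2406.17184.
\bibitem[Gong et al.(2026)]{gong26} X.~Gong, Z.~Zhang, Z.~Miao and J.~Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.
\bibitem[Kleinberg and Leighton(2003)]{kl03} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve. \emph{FOCS}, 2003.
\bibitem[Lykouris et al.(2025)]{lyk} T.~Lykouris, S.~Nietert, P.~Okoroafor, C.~Podimata and J.~Zimmert. Contextual dynamic pricing with heterogeneous buyers. arXiv:2512.09513.
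\bibitem[Robbins and Monro(1951)]{rm} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22, 1951.
\bibitem[Tullii et al.(2024)]{tullii} M.~Tullii, S.~Gaucher, N.~Merlis and V.~Perchet. Improved algorithms for contextual dynamic pricing. arXiv:2406.11316.
\bibitem[Xu and Wang(2022)]{xw22} J.~Xu and Y.-X.~Wang. Towards agnostic feature-based dynamic pricing: linear policies vs linear valuation with unknown noise. arXiv:2201.11341.
\bibitem[Xu and Wang(2026)]{xw26} J.~Xu and Y.-X.~Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
\end{thebibliography}

\appendix
\section{Proofs}\label{s:proofs}

\subsection{Proof of Lemma~\ref{l:hide}}

The definition of $\mathcal J$ and the parity of the needles ensure that different indices modify different buyers. Let $\nu_J(u,p)$ count the core buyers who accept the integer price $p\le7K$ at index $u\in U$. We first show that
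\begin{equation}\label{e:count}
\nu_J(u,p)=\nu_0(u,p)+\Ind\{p=J_u\},\qquad \nu_0(u,p)=\phi(u)-\sigma p\quad\text{for }3K<p\le7K,
\end{equation}
where $\nu_0$ does not depend on $J$ and $7\sigma K\le\phi(u)\le8\sigma K$. We take $\nu_0$ to be the count before the exchanges.

\paragraph{Caps only.}
No cap affects a price $p\le3K$. For $3K<p\le7K$, the count without combs is $7K+1+u-p$. A comb stopping at $v$ removes from this count exactly its members with $p-u\le\xi<p-v$. When this range is nonempty, it lies in $(K,7K]$, and its length $u-v$ is a multiple of $m$. The comb therefore removes $(u-v)^+/m$ buyers, whatever its residue class. Hence
\[
\phi(u)=7K+1+u-\frac1m\sum_{w\in U}\big[(u-w+m)^++(u-w-m)^+\big].
\]
There are $m/2$ combs and each removes at most $u/m$ buyers, so $7K\le\phi(u)\le8K$.

The exchange for $(u,j)$ affects only the price $j$. At index $u'$, the first buyer gains a purchase if and only if $u'\ge u-m+1$. The second loses one if and only if $u'\ge u+m$. The net change is $\Ind\{u-m<u'<u+m\}$, which equals $\Ind\{u'=u\}$ on $U$.

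Each of the $m/2$ even residues contains $m$ points of $W$. The other entries of $J$ occupy fewer than $m/4$ residues, so at least $K/4$ values remain.

\paragraph{Caps and floors.}
Step~1 replaces two valuations by their minimum and maximum, so it changes no count. Thus $\phi(u)=14K+2+u$. The exchange changes the count at price $j$ by $\Ind\{u'\ge u\}-\Ind\{u'\ge u+1\}$, and changes no other count. The other entries of $J$ exclude fewer than $2|U|=K/4$ of the $K/2$ points of $W$.

This proves \eqref{e:count}. In both cases, choosing entries one at a time shows that $\mathcal J$ is nonempty.

\paragraph{Revenue.}
Demand is zero above $7K$. For $1\le p\le7K$,
\[
D_J(u,p)=\frac12+\min\Big\{1,\frac{6K}p\Big\}\frac{\nu_J(u,p)}{12\sigma K}.
\]
Define $D_0$ by using $\nu_0$ in this formula. The claimed expression for $D_J$ follows.

For $6K\le p\le7K$ we get $pD_0(u,p)=\phi(u)/(2\sigma)\in[3.5K,4K]$, so $D_0\in[1/2,2/3]$ there. On $(3K,6K]$ the revenue is $p(6\sigma K+\phi(u)-\sigma p)/(12\sigma K)$, which increases in $p$ because $\phi(u)\ge7\sigma K$. A price $p\le3K$ earns at most $3K$. \qed

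\subsection{Proof of Theorem~\ref{t:low}}

After division by $16K$, take $x=(1,4u/K)$ and $\thst=(0,1/64)$. The second coordinate of $x$ is uniform on $\{1/|U|,2/|U|,\dots,1\}$ with $|U|\ge2$. So Assumptions~\ref{a:bdd} and~\ref{a:iid} hold with absolute constants and $\kappa=1/16$. The laws of $x$ and $\xi$ do not depend on $J$. With caps only, in integer units, $F^{-1}(1/12)=2K$ and every cap is at least $3K$. So Assumption~\ref{a:tail} holds.

Valuations are integers. Rounding a price up to a positive integer preserves its feedback and does not lower its revenue, so we may assume that all prices are positive integers. By Lemma~\ref{l:hide}, each round that misses the needle costs at least $1/4$, which is $1/(64K)$ after scaling.

Draw $J$ uniformly from $\mathcal J$ and fix $u\in U$. Condition on the context sequence and on the other entries of $J$. Then $J_u$ is uniform on a set $W'$ with $|W'|\ge K/4$. Let $T_u$ count the rounds with index $u$, and let $T_{u,j}$ count those among them with price $j$. Let $\Pp_j$ be the law of the interaction when $J_u=j$. Let $\Pp_0$ be its law when feedback at index $u$ is instead Bernoulli with mean $D_0(u,\cdot)$. By Lemma~\ref{l:hide}, $\Pp_0$ does not depend on $j$.

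The feedback under $\Pp_0$ and $\Pp_j$ differs only at $(u,j)$. There both means lie in $[1/2,3/4]$, and they differ by at most $1/(12K)$. The chain rule and the bound $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$ give
\[
\mathrm{KL}(\Pp_0\|\Pp_j)\le\frac{\E_0T_{u,j}}{16K^2}.
\]
Since $\sum_jT_{u,j}\le T_u$, the inequalities of Pinsker and Jensen give
\[
\frac1{|W'|}\sum_{j\in W'}\E_jT_{u,j}\le T_u\Big(\frac4K+\sqrt{\frac{T_u}{8K^3}}\Big)\le\frac{T_u}2\qquad\text{whenever }T_u\le K^3 .
\]
Suppose that $\tau:=T/|U|\le K^3/4$. As $T_u$ is binomial with mean $\tau$,
\[
\E[T_u\Ind\{T_u\le K^3\}]\ge\tau-\frac{\E T_u^2}{K^3}\ge\tau-\frac{\tau(\tau+1)}{K^3}\ge\frac\tau2 .
\]
Summing over $u$, the regret averaged over $J$ is at least $T/(256K)$.

With caps only, the condition on $\tau$ reads $T\le m^7/16$, and the least admissible $m$ gives $K=O(T^{2/7})$. With floors it reads $T\le K^4/32$, and the least admissible $K$ is $O(T^{1/4})$. \qed

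\subsection{Proof of Lemma~\ref{l:est}}

Let $H=150/q_0$. Call $q$ \emph{regular} if $|F^{-1}(q')-F^{-1}(q)|\le H|q'-q|$ for all $q'\in(0,1)$. Any other $q$ is an endpoint of a closed interval on which $F^{-1}$ increases by more than $H$ times the length. The total increase of $F^{-1}$ is at most $1$. By the Vitali covering lemma, the irregular points have measure at most $5/H$. Hence a uniform $q\in[q_0/3,2q_0/3]$ is regular with probability at least $0.9$.

Draw such a $q$ and let $\beta^\star=\thst+F^{-1}(q)e_1$. This vector lies in a known ball of constant radius. Let $\Pi$ be the projection onto that ball. Starting from $\beta=0$, set $p=\langle x,\beta\rangle$ in each round and update
\[
\beta\leftarrow\Pi\big(\beta-\zeta\,(\Ind\{y<p\}-q)\,x\big).
\]
If $p\in[0,1]$, the indicator is observed by posting $p$. Otherwise it is known in advance, and any price may be posted.

Suppose that $q$ is regular. Put $z=\langle x,\beta-\beta^\star\rangle$ and $h=\min\{|z|/(2H),q_0/4\}$, so that $p=u+F^{-1}(q)+z$. If $z>0$, then $y\le u+\xi$ gives
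\[
\Pp(y<p\mid x,\beta)\ge\Pp\big(\xi\le F^{-1}(q+h)\big)\ge q+h .
\]
If $z<0$, then $p<b$ by Assumption~\ref{a:tail}, so
\[
\Pp(y<p\mid x,\beta)\le\Pp\big(\xi<F^{-1}(q-h)\big)\le q-h .
\]
Since $z$ is bounded, $|z|h\ge c_1z^2$ for a known constant $c_1>0$. The mean squared distance $m_k$ to $\beta^\star$ after $k$ steps therefore satisfies
\[
m_{k+1}\le(1-2c_1\lambda_0\zeta)\,m_k+\zeta^2B_x^2 .
\]
Take $\zeta$ to be a small constant times $\eta^2$. After $O(\eta^{-2}\log T)$ steps, $m_k\le\eta^2/(40dB_x^2)$. By Markov's inequality, a run ends within $\eta/(2\sqrt dB_x)$ of $\beta^\star$ with probability at least $0.8$, counting the draw of $q$. Take the coordinatewise median of $O(\log T)$ independent runs, each with a fresh $q$. Hoeffding's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{l:flat}}

The gap bound and the nonnegativity follow from \eqref{e:mark}. The remaining bound is trivial if $r\ge\kappa/8$. Otherwise $p\ge V(u)-r$, so $p'\ge\kappa/4$. Since $|u-u'|\le r$,
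\[
p'D(u',p')\le V(u')\le V(u)+r\le pD(u,p)+2r\le p'D(u,p)+3r .
\]
Divide by $p'$. \qed

\subsection{Proof of Lemma~\ref{l:kink}}

(i) Suppose that the kink is outside $R$. If $b$ is outside the price range of $R$, then $\Ind\{p\le b\}$ is constant on $R$. If $b-\xi$ is outside the index range of $R$, then the same term attains $\min\{u+\xi,b\}$ throughout $R$. In both cases $f_{\xi,b}$ depends, on $R$, only on $p-u$ or only on $p$. Take expectations, and let $E$ be the contribution of the buyers whose kinks lie in $R$.

(ii) Substitute $p=z+h$ with $h\in[0,\ell]$. Let $h'=h+\alpha\bmod\ell$, and note that $h\mapsto h'$ preserves Lebesgue measure. The residual $p-u$ equals $z-v_2+h$ in the first integral of \eqref{e:phi}, and $z-v_2+h'$ in the other two. Hence $\Phi_z$ vanishes on functions of $p$ and on functions of $p-u$. With the proof of (i), this gives the claim about the location of the kink.

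Put $X=v_2+\xi-z$ and $Y=b-z$. Then
\[
\Phi_z(f_{\xi,b})=|\{h\le X,\ h\le Y\}|-|\{h'\le X,\ h\le Y\}| .
\]
The first term is the smaller of $|\{h'\le X\}|$ and $|\{h\le Y\}|$. So the difference lies in $[0,\ell]$. This step is the classical Fr\'echet bound.

For the last inequality we may assume that its right side is positive. Then $X,Y\in[0,\ell]$, and
\[
\Phi_z(f_{\xi,b})\ge\min\{X,Y\}-(X-\alpha)^+-(Y-\gamma)^+ .
\]
This expression is $1$-Lipschitz in $X$, and at $X=Y$ it equals $\min\{\alpha,\gamma,Y,\ell-Y\}$. Finally, $|X-Y|=|b-\xi-v_2|$. \qed

\subsection{The good event and proof of Lemma~\ref{l:job}}\label{s:good}

For the analysis, let the last epoch run to completion. Let $\pi_v$ be the probability of label $v$, given Stage~1. The event $\mathcal E$ requires the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Stage~1 succeeds.
\item In each block of length $n$, each label arrives between $n\pi_v/2-C\log T$ and $2n\pi_v+C\log T$ times.
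\item Each integral estimate from a completed job $(v,I)$ is within $|I|\eps/(2\Lambda^6)$ of $\E[\int_{I'}D(u,p)\,dp\mid v]$.
\end{enumerate}
Chernoff's bound controls (b). Jobs and their subintervals are fixed before their block. Given the past and the labels in the block, the observations of a job are i.i.d. So by Hoeffding's inequality, each of the polynomially many conditions in (c) fails with probability at most $2e^{-\Lambda^2/2}$. Thus $\Pp(\mathcal E^c)=O(T^{-2})$.

On $\mathcal E$, a label with $c_v\ge8N$ arrives at least $c_v/4-O(\log T)\ge c_v/8$ times in each block of the epoch. All accepted jobs are therefore completed. If a job is ever left incomplete, the algorithm may continue arbitrarily. Every label with $c_v>0$ has $V(v)\ge\kappa-\eta\ge\kappa/2$.

\begin{proof}[Proof of Lemma~\ref{l:job}]
For a testing job, apply Lemma~\ref{l:flat} at a candidate $(v^\circ,p^\circ)$ of the box, with $r=3r_i+\eps$. Here $|v-v^\circ|\le\Lambda\omega$ and $r_i\le|I|\le2r_i$. For a measuring job, apply it at the candidate itself, with $r=3\Delta+\eps$.

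In both cases the lemma covers every $(u,p')$ with $|u-v|\le\eta$ and $p'\in I$, which gives the regret bound. It also covers every $(v,p')$ with $p'$ within $\eta$ of $I$. So $D(v,\cdot)$ varies by $O(|I|+\eps)$ on that enlarged interval.

By \eqref{e:mark}, both $D(u,p)$ and $D(v,p)$ lie between $D(v,p+\eta)$ and $D(v,p-\eta)$. The integral over $I'$ of the difference of these two bounds is at most $2\eta$ times the variation just found. Since $|I|\ge\Delta$ and $\eps\ge\Delta$, the bias is
\[
O\big(\eta(|I|+\eps)\big)=O\big(|I|\eps/\Lambda^7\big).
\]
Add the deviation in (c).
\end{proof}

\subsection{Proof of Lemma~\ref{l:part}}

\paragraph{Light boxes contain few kinks.}
Let $Q$ be testable. Then $\alpha,\gamma\ge3\omega$ and $\ell\le\Lambda\omega$. All integrals in $M(Q)$ range within $[p_0-4\omega,p_0+2\Lambda\omega]$, which lies inside the interval of the jobs. That interval has length at most $2\Lambda^2\omega$. By Lemma~\ref{l:job}, $M(Q)$ is estimated within
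\[
3(\Lambda+5)\cdot2\Lambda^2\cdot\eps/\Lambda^6\le\eps/\Lambda^2 .
\]
If a buyer's kink lies in $Q^+$, then $|b-\xi-v_2|\le\omega$. Also, one of the points $z=p_0+k\omega$ in the sum has $b-z\in[2\omega,3\omega)$. By Lemma~\ref{l:kink}(ii), she contributes at least $\omega$ to that term, and no buyer contributes negatively to any term. Hence $\mu(Q^+)\le M(Q)$. For a light box, $M(Q)\le3\eps/\Lambda^2$.

\paragraph{Few boxes are opened.}
Fix a depth. A buyer contributes to $M(Q)$ only if $b-\xi$ lies in the index range of the parent of $Q$ and $b\in[p_0-4\omega,p_0+2\Lambda\omega]$. At most $3\Lambda$ boxes $Q$ qualify, and she contributes at most $(\Lambda+5)\Lambda$ to each. So $\sum_QM(Q)\le4\Lambda^3$. A testable box that is not light has $M(Q)>\eps/\Lambda^2$. There are therefore at most $4\Lambda^5/\Delta$ such boxes.

The remaining untestable children of a box lie in at most eight columns, or in the four rows with $p^\circ-4\Lambda\omega<p_0\le p^\circ$. There are at most $12\Lambda$ of them. Thus
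\[
k_{i+1}\le12\Lambda k_i+4\Lambda^5/\Delta,\qquad\text{and so}\qquad k_{i+1}r_{i+1}\le12\,k_ir_i+4\Lambda^4\Delta^{-1/2}.
\]
Since $k_0=O(\Lambda/\Delta)$ and $i<L$, it follows that $k_ir_i\le\Gamma\Delta^{-1/2}$.

\paragraph{Few jobs are accepted.}
All depths have $r_i\ge\Delta$, so $k_i\le\Gamma\Delta^{-3/2}$. An open box generates at most $\Lambda$ testing jobs or, at depth $L-1$, at most $\Lambda^8$ measuring jobs.

There are at most $\Lambda^2k_i$ light boxes of depth $i+1$. The graph of each has $O(r_i/\eta)\le T$ vertices, and its accepted edges form no cycle of length at most $\rho$. Such a graph has at most twice as many edges as vertices. Otherwise it would contain a subgraph of minimum degree at least three, in which a ball of radius $\rho/2$ would have more than $T$ vertices. Light boxes therefore account for $O(\sum_i\Lambda^2k_ir_i/\eta)\le\Gamma\Delta^{-3/2}$ jobs. \qed

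\subsection{Proof of Lemma~\ref{l:elim}}

We show by induction that at the start of level $s$, each unretired label satisfies
\[
\max_{p\in P_v}g(v,p)\le\Lambda^{-s},\qquad\min_{p\in P_v}g(v,p)\le(2s+1)\Delta .
\]
For $s=0$, gaps are at most $1$, and rounding an optimal price down loses at most $\Delta$.

Assume the claim for $s$, and let $v$ be unretired at the end of that level. Every column containing $v$ was staffed, so none of its candidates was discarded. Each of them was either measured or skipped in a light box $Q$.

Apply Lemma~\ref{l:kink}(i) to $Q^+$ and average over the markdown. On $Q$, this shows that $\bar D(v,p)$ is within $3\eps/\Lambda^2$ of a function $\bar A(p-v)+\bar G(p)$. A path joining the ends of an edge has odd length, and the alternating sum of this function along the path equals its value on the edge. With Lemma~\ref{l:job}, every candidate of $v$ therefore satisfies
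\begin{equation}\label{e:acc}
|\hat D(v,p)-\bar D(v,p)|\le(\rho+1)\big(3\eps/\Lambda^2+\eps/\Lambda^6\big)\le\delta .
\end{equation}

Monotonicity gives $D(v,p)\le\bar D(v,p)\le D(v,p-2\Delta)$. So the maximum of $p^+\bar D(v,p)$ over $P_v$ is at least $V(v)-(2s+1)\Delta$. By \eqref{e:acc}, a maximizer is kept, and every kept price comes within $4\delta$ of this maximum. The lowered price $p-2\Delta$ earns at least $p^+\bar D(v,p)-2\Delta$.

The new minimum gap is thus at most $(2s+3)\Delta$, and the new maximum gap is at most $(2s+3)\Delta+0.4\,\eps/\Lambda$. The latter is at most $\eps/\Lambda$, because $\eps/\Lambda\ge\Lambda\Delta$ and $2s+3\le0.6\Lambda$. After the last level this bound equals $\Lambda\Delta$. \qed

\subsection{Proof of Theorem~\ref{t:up}}

\paragraph{Part (i).}
Stage~1 costs at most $\Gamma\Delta^{-2}$, the first epoch costs $O(L^2)$, and the event $\mathcal E^c$ contributes $O(1/T)$.

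Consider the jobs of one level. By Lemmas~\ref{l:job}--\ref{l:elim}, their regret on $\mathcal E$ is at most
\[
CN\Big(\sum_i\Lambda k_ir_i+\eps\,\Gamma\Delta^{-3/2}\Big)\le\Gamma\big(\eps^{-2}\Delta^{-1/2}+\eps^{-1}\Delta^{-3/2}\big)\le\Gamma\Delta^{-5/2}.
\]

Next consider default prices. A label that retires after accepting $k$ jobs in a block has $c_v<8N(k+1)$. By (b), it has $n\pi_v\le CN(k+1)$. We count labels with $c_v=0$ as retiring at level $0$ with $k=0$. If a level accepts $Z$ jobs, the labels retiring in it thus have total probability at most
\begin{equation}\label{e:ret}
CN(Z+1/\eta)/n .
\end{equation}
By Lemma~\ref{l:elim} and \eqref{e:mark}, their default prices in the next epoch have gap at most $\eps+2\eta\le3\eps$. Labels that never retire have default gap at most $3\Lambda\Delta$. As $Z\le\Gamma\Delta^{-3/2}$, the expected gap of the default price on a fresh context is at most
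\[
\Gamma\big(\Delta+\Delta^{-5/2}/n\big).
\]
Gaps are nonnegative, so we may charge this amount to every round of the next epoch. That epoch has at most $4L^2n$ rounds. Summing over levels and over the $O(\log T)$ epochs gives
\[
R_T\le\Gamma\big(T\Delta+\Delta^{-5/2}\big)\le\Gamma\,T^{5/7}.
\]
There are polynomially many candidates and boxes, and paths are found by breadth-first search. So the running time is polynomial.

\paragraph{Part (ii).}
Take $\Lambda=\lceil\log^2T\rceil$ and $\Delta=\Lambda^{-S}$, where $S$ is the least integer with $\Delta\le T^{-1/3}$. Define $\eta,\eps,N,\delta$ as before. Run levels $s=0,\dots,S-2$, with one block each and no tests. For $s\le1$, offer every candidate's job, so that $Z=O(1/(\eta\Delta))$. For $s\ge2$, put all candidates in a single graph, so that $Z=O(1/\eta)$. Estimate a skipped edge by exponentiating the alternating sum of the logarithms of the frequencies along its path.

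Consider a candidate in a valid level with $s\ge2$. On the interval of its job, demand is at least $V(v)-\eps\ge\kappa/4$, and it varies by $O(\eps)$ by Lemma~\ref{l:flat}. A second-order Taylor expansion gives
\[
\log\bar D(v,p)=\frac1\Delta\int_\Delta^{2\Delta}\log D(v,p-h)\,dh+O(\eps^2).
\]
By independence, $D(v,p)=\Pp(\xi\ge p-v)\,\Pp(b\ge p)$. So the integral is exactly a function of $p-v$ plus a function of $p$. A skipped edge therefore has error $O(\rho(\eps^2+\eps/\Lambda^6))=O(\rho\eps/\Lambda^2)$, which is at most $\delta$.

This replaces \eqref{e:acc}, and the rest of Lemma~\ref{l:elim} is unchanged. At every level, $\eps N(Z+1/\eta)=\widetilde O(\Delta^{-2})$. Lemmas~\ref{l:est} and~\ref{l:job} and the bound \eqref{e:ret} then give $R_T=\widetilde O(T\Delta+\Delta^{-2})=\widetilde O(T^{2/3})$.

\paragraph{Part (iii).}
With $k$ actions, $M$ experts and rewards in $[0,1]$, EXP4 has expected regret $O(\sqrt{Tk\log M})$ against the best expert \citep{auer}. Take $\Delta=T^{-1/4}$ and the actions $\Delta\Z\cap[0,1]$. An expert chooses $\theta$ from a $\Delta/(2B_x)$-net of the parameter ball and rounds $\langle x,\theta\rangle$ to the nearest $v\in\Delta\Z$. It then applies an arbitrary table from values of $v$ to actions. Thus $\log M=O(\Delta^{-1}\log T)$.

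Some expert always has $|v-u|\le\Delta$ and posts a price between $\Delta$ and $2\Delta$ below an optimal price for $v$, or $0$ if that is negative. By \eqref{e:mark}, its gap is at most $4\Delta$. Hence
\[
R_T=O\big(T\Delta+\Delta^{-1}\sqrt{T\log T}\big)=\widetilde O(T^{3/4}).
\]

\paragraph{Part (iv).}
Since $a\le b$, the purchase indicator equals $\Ind\{p\le a\}+f_{\xi,b}-f_{\xi,a}$. The two kinks $(b-\xi,b)$ and $(a-\xi,a)$ have bounded densities. Apply Lemma~\ref{l:kink}(i) to each of the last two terms. For every depth-$1$ box $Q$, demand on $Q^+$ then has the form $A(p-u)+G(p)$ up to an error $O(\Delta/\Lambda^3)\le3\eps/\Lambda^2$.

Run the algorithm of Section~\ref{s:alg} without tests, declaring every depth-$1$ box that contains a candidate light. There are $O(\Lambda^3/\Delta)$ such boxes, each with $O(\sqrt\Delta/\eta)$ vertices. So a level accepts at most $\Gamma\Delta^{-3/2}$ jobs. Lemmas~\ref{l:flat} and~\ref{l:job} do not use the absence of floors, and Lemma~\ref{l:elim} uses it only for the additive approximation just established. The proof of (i) now applies. \qed

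\end{document}
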